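\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Bas}{\mathcal{B}}
\newcommand{\BasC}{\mathcal{C}}
\newcommand{\supp}{\Vdash}
\newcommand{\nsupp}{\nVdash}
\newcommand{\hH}{\mathsf{hH}}
\newcommand{\Horn}{\mathsf{H}}
\newcommand{\NJ}{\mathsf{NJ}}
\newcommand{\ext}{\sqsupseteq}
\newcommand{\enc}[1]{[\![#1]\!]}
\newcommand{\opder}{\vdash_{O}}
\newcommand{\nopder}{\nvdash_{O}}
\newcommand{\rder}{\vdash_{R}}
\newcommand{\nrder}{\nvdash_{R}}
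\newcommand{\At}{\mathrm{At}}
\newcommand{\Can}{\mathbf{C}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\renewcommand{\emptyset}{\varnothing}

\title[Operational Proof-theoretic Semantics]{Operational Proof-theoretic
Semantics: Classical Logic, Quantifiers, and Infinite Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gheorghiu has shown that, over finite hereditary Harrop bases, a propositional
formula is supported exactly when its Russell--Prawitz encoding succeeds as a
query. He asks whether a control rule can do the same for the Horn bases of
classical logic. We show that a restart rule does, and that the search need add
nothing but facts to the program. We extend both correspondences to first-order
sentences and to infinite bases that leave infinitely many names unused. In the
intuitionistic case the extensions of a base are subject to the same condition;
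in the classical case they are arbitrary Horn programs. We then turn to
Sandqvist's original semantics, whose bases are arbitrary sets of rules. There,
propositional support is still search at every base that omits infinitely many
atoms. But over any cofinite set of atoms there is a decidable base at which it is
many-one equivalent to true second-order arithmetic, and first-order validity is
not recursively enumerable.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In \emph{base-extension semantics} (B-eS), a formula is evaluated at a
\emph{base}, a set of rules for inferring atoms. The resulting judgement
$\supp_\Bas \varphi$ is called \emph{support}. Sandqvist showed that it yields
classical logic when the rules are production rules~\cite{Sandqvist2009}, and
intuitionistic propositional logic when they may also discharge
hypotheses~\cite{Sandqvist2015}. Its definition quantifies over all extensions of
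the base and over all atoms, so it is far from evident that support can be
verified by a computation.

Gheorghiu~\cite{Operational,Search} has shown that in one important case it can.
Take the bases to be the finite programs of $\hH^2$, the language of propositional
hereditary Harrop formulae with a quantifier over atoms. Then, for every
propositional $\varphi$,
\begin{equation}
\label{eq:O}
  \supp_\Bas \varphi \qquad\text{iff}\qquad \Bas \opder \enc{\varphi},
  \tag{O}
\end{equation}
where $\opder$ is goal-directed search in the sense of Miller et
al.~\cite{Miller1991} and $\enc{\varphi}$ is the Russell--Prawitz encoding of
$\varphi$. Two problems are posed in~\cite[Section~5]{Operational}. One is to
extend \eqref{eq:O} to first-order logic. The other concerns the Horn language
$\Horn^2$, whose bases give classical logic: does search with a control rule match
support in a Horn base? A third problem is left by the statement itself, since
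Sandqvist's bases need not be finite.

This paper answers all three. For classical logic the answer takes the form
\begin{equation}
\label{eq:R}
  \supp_\Bas \varphi \qquad\text{iff}\qquad \Bas \rder \enc{\varphi}
  \qquad\text{iff}\qquad \Bas \rder \varphi^+ .
  \tag{R}
\end{equation}
Here $\rder$ is $\opder$ with one further rule, which lets the search abandon an
atomic goal and return to an earlier goal. The goal $\varphi^+$ is a second
encoding, under which the program stays Horn throughout the search.

Call a base \emph{roomy} if it leaves unused infinitely many propositional letters
and, in first-order logic, infinitely many constants. Every finite base is roomy.
Support depends on the class of bases over which extensions range, and we prove
the following at every roomy base of the class indicated.

\begin{center}
\small
\begin{tabular}{lll}
\hline
Formulae & Class of bases & Result\\
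\hline
first-order & finite, or roomy, $\hH^2$-programs
  & \eqref{eq:O}, Theorem~\ref{thm:int}\\
propositional & all sets of Sandqvist's rules
  & \eqref{eq:O}, Corollary~\ref{cor:sandqvist}\\
propositional & finite $\Horn^2$-programs
  & \eqref{eq:R}, Theorem~\ref{thm:cl}\\
first-order & all $\Horn^2$-programs, or all sets of production rules
  & \eqref{eq:R}, Theorem~\ref{thm:cl}\\
\hline
\end{tabular}
\end{center}

The roominess conditions in the first two lines cannot be removed by changing the
encoding or the search procedure. In the second line, as soon as a base may use
all but finitely many letters, there is a single decidable base at which support
is as hard as true second-order arithmetic (Theorem~\ref{thm:z2}). In the first
line, if extensions are unrestricted, support is not recursively enumerable even
at the empty base (Theorem~\ref{thm:fo}).

Several ingredients come from earlier work. The proof of Theorem~\ref{thm:int}
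follows the method of~\cite{Operational,Search}. At the level of validity,
Gheorghiu and Pym~\cite{Predicate} have proved first-order completeness for bases
that mention finitely many constants and have rules with freshness conditions.
Corollary~\ref{cor:sandqvist} uses Sandqvist's completeness construction. The
restart rule is Gabbay's~\cite{Gabbay1985}, and it is one of the devices that
\cite{Operational} suggests trying. The description of classical support by
valuations is, for propositional production rules, due to
Makinson~\cite{Makinson2014}. We know of no earlier result like
Theorem~\ref{thm:z2} or Theorem~\ref{thm:fo}. The latter conflicts with a
completeness theorem stated in~\cite{FOL}; see Remark~\ref{rem:cd}.

\medskip
\noindent\textbf{Roadmap.}
Section~\ref{sec:lp} sets up the two languages and the two notions of search, and
Section~\ref{sec:bes} defines support. Section~\ref{sec:int} proves \eqref{eq:O}
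and Section~\ref{sec:cl} proves \eqref{eq:R}. Section~\ref{sec:limits} gives the
two lower bounds, and Section~\ref{sec:ext} lists what remains open.

\section{Logic Programming}
\label{sec:lp}

Fix a countable, effectively presented signature with infinitely many constants
and infinitely many predicate symbols of each arity. Function symbols are allowed,
and there is no equality. The nullary predicate symbols are the \emph{letters}.
Constants and letters are the two sorts of \emph{name}. There are likewise two
sorts of variable, individual ($x,y$) and propositional ($X,Y$); we write $v,w$
for either. An \emph{atomic formula} $A$ is a propositional variable or an
expression $R(t_1,\ldots,t_n)$. An \emph{atom} is a closed atomic formula, and
$\At$ is the set of atoms.

An \emph{instance} $e$ for a variable or name is a term or an atomic formula,
according to its sort. Substitution avoids capture. The \emph{size} of a formula
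is its number of logical signs, so substitution preserves size. In the
\emph{propositional setting} the individual sort is dropped and the atoms are the
letters. Our statements apply to both settings unless one is specified.

\begin{definition}[Languages]
\label{def:lang}
The \emph{clauses} $D$ and \emph{goals} $G$ of $\hH^2$ are given by
\begin{align*}
  D &::= A \mid G \supset A \mid D \cap D \mid \forall v\,D,\\
  G &::= A \mid D \supset G \mid G \cap G \mid G \cup G \mid \forall v\,G
     \mid \exists x\,G.
\end{align*}
The language $\Horn^2$ omits the goals $D \supset G$ and $\forall x\,G$, but keeps
$\forall X\,G$.
\end{definition}

In the propositional setting these are the languages of~\cite{Operational}.

\begin{definition}[Program]
A \emph{program} $P$ is a set of clauses, possibly infinite, in which only
finitely many variables occur free. It is \emph{closed} if none does, and
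\emph{roomy} if infinitely many names of each sort do not occur in it. Its
\emph{elaboration} $[P]$ is the least superset of $P$ that contains $D_1$ and
$D_2$ along with $D_1 \cap D_2$, and every $D[e/v]$ along with $\forall v\,D$.
\end{definition}

\begin{definition}[Search]
\label{def:op}
The relation $\opder$ is generated by these rules, where $P,D$ abbreviates
$P \cup \{D\}$:
\begin{itemize}
\item \textsc{Fact}: $P \opder A$ if $A \in [P]$.
\item \textsc{Backchain}: $P \opder A$ if $G \supset A \in [P]$ and $P \opder G$.
\item \textsc{And}: $P \opder G_1 \cap G_2$ if $P \opder G_i$ for both $i$.
\item \textsc{Or}: $P \opder G_1 \cup G_2$ if $P \opder G_i$ for some $i$.
\item \textsc{Augment}: $P \opder D \supset G$ if $P,D \opder G$.
\item \textsc{Generic}: $P \opder \forall v\,G$ if $P \opder G[w/v]$ for a
  variable $w$ not free in $P$ or $\forall v\,G$.
\item \textsc{Instance}: $P \opder \exists x\,G$ if $P \opder G[t/x]$ for some
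  term $t$.
\end{itemize}
\end{definition}

We use a fresh variable in \textsc{Generic}, so that the rule is available even
for a program that mentions every name.

\begin{lemma}[Structural properties]
\label{lem:struct}
\leavevmode
\begin{enumerate}
\item \emph{Substitution.} If $P \opder G$, and $\theta$ replaces finitely many
  variables and names by instances, then $P\theta \opder G\theta$.
\item \emph{Monotonicity.} If $P \opder G$, and $[Q]$ contains every member of
  $[P]$ of the form $A$ or $G' \supset A$, then $Q \opder G$.
\item \emph{Compactness.} If $P \opder G$, then $P_0 \opder G$ for some finite
  $P_0 \subseteq P$.
\item \emph{Inversion.} \textsc{And} and \textsc{Augment} are invertible, and
  $P \opder \forall v\,G$ implies $P \opder G[e/v]$ for every instance $e$.
\item \emph{Fresh names.} If $P$ is roomy and $P \opder G[e/v]$ for every closed
  instance $e$, then $P \opder \forall v\,G$.
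\end{enumerate}
\end{lemma}

\begin{proof}
Parts (1) and (2) are proved by induction on the height of the derivation, which
they preserve. For (1), use $[P]\theta \subseteq [P\theta]$, and at
\textsc{Generic} modify $\theta$ to send the eigenvariable to a new variable. For
(2), at \textsc{Generic} first use (1) to make the eigenvariable fresh for $Q$.
Part (3) holds because a derivation uses finitely many members of $[P]$, each
arising from one clause of $P$. For (4), only one rule can conclude a given
compound goal; in the universal case apply (1) to its premiss. For (5), take for
$e$ a name not in $P$ or $G$, and replace it by a fresh variable using (1).
\end{proof}

In~\cite{Operational}, \textsc{Generic} uses a fresh letter. For finite closed
programs and closed goals this gives the same relation: a fresh letter can be
replaced by a variable using (1), and the free variables of a derivation can be
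replaced by distinct unused letters.

Read $\supset,\cap,\cup$ as $\to,\land,\lor$. Every rule of $\opder$ is then sound
in Kripke models, with propositional variables ranging over the upward closed
sets of worlds. We call this \emph{Kripke soundness}.

For classical logic the search also keeps a \emph{history} $K$, the finite set of
goals met earlier on the current branch.

\begin{definition}[Search with restart]
\label{def:restart}
Each rule of Definition~\ref{def:op}, with conclusion $P \opder G$ and premisses
$P_i \opder G_i$, gives a rule with conclusion $P;K \rder G$ and premisses
$P_i;K \cup \{G\} \rder G_i$. Eigenvariables must not be free in $K$. There is one
further rule:
\begin{itemize}
\item \textsc{Restart}: $P;K \rder A$ if $P;K \cup \{A\} \rder G$ for some
  $G \in K \cup \{A\}$.
\end{itemize}
We write $P \rder G$ for $P;\emptyset \rder G$.
\end{definition}

The search remains goal-directed, since only an atomic goal can draw on the
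program or restart from the history.

A \emph{valuation} is a set $M$ of atoms, and it is \emph{proper} if $M \neq \At$.
Closed formulae are evaluated in $M$ classically, with quantifiers ranging over
closed instances. A \emph{model} of a closed program is a valuation satisfying its
clauses. The improper valuation satisfies every closed clause and goal.

Results of the following kind are due to Gabbay~\cite{Gabbay1985} and
Nadathur~\cite{Nadathur1998}; the return to an arbitrary earlier position is as in
Coquand's games~\cite{Coquand1995}. We prove the version we need by the usual
saturation argument.

\begin{lemma}[Restart]
\label{lem:restart}
Let $P$ and $G$ be closed. If $P \opder G$ or $P \rder G$, then every model of $P$
satisfies $G$. If $P$ is roomy and every model of $P$ satisfies $G$, then
$P \rder G$.
\end{lemma}

\begin{proof}
Say that a valuation and a closing substitution \emph{refute} a query if they make
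its program true, and its goal and all members of its history false. No conclusion
of \textsc{Fact} can be refuted. For every other rule, a refutation of the
conclusion refutes some premiss; at \textsc{Generic} one first sends the
eigenvariable to a falsifying instance. So no derivable query can be refuted, with
or without histories. This proves the first claim.

For the second, call a pair $(Q,K)$ \emph{stuck} if $Q;K \nrder G'$ for every
$G' \in K$. We claim:
\begin{quote}
if $Q;K \nrder G'$, there is a stuck pair $(Q',K')$ with $Q \subseteq Q'$ and
$K \cup \{G'\} \subseteq K'$.
\end{quote}
If $G'$ is atomic, then $(Q,K \cup \{G'\})$ is stuck, because \textsc{Restart}
fails. If $G'$ is compound, take any application of its rule. Some premiss fails
and has a smaller goal, so the claim follows by induction.

Suppose now that $P \nrder G$. The claim gives a stuck pair $(P_0,K_0)$ with
$P \subseteq P_0$ and $G \in K_0$. A \emph{task} is a goal together with, where
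its rule needs one, a choice of disjunct, of term, or of clause to backchain on.
List the countably many tasks so that each occurs infinitely often. Suppose the
$n$th task has its goal in $K_n$, and its clause, if any, in $[P_n]$. Since
$(P_n,K_n)$ is stuck, some premiss of the corresponding rule fails. Apply the
claim to that premiss to get $(P_{n+1},K_{n+1})$. For other tasks leave the pair
unchanged. The unions $P^*$ and $K^*$ have these properties:
\begin{itemize}
\item if $A \in K^*$, then $A \notin [P^*]$, and $G' \in K^*$ whenever
  $G' \supset A \in [P^*]$;
\item $K^*$ contains some conjunct of each of its conjunctions and some instance
  of each of its universal goals;
\item $K^*$ contains both disjuncts of each of its disjunctions and all instances
  of each of its existential goals;
\item if $D \supset G' \in K^*$, then $D \in P^*$ and $G' \in K^*$.
\end{itemize}
Treat free variables as additional names, and declare an atomic formula true just
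when it is not in $K^*$. By simultaneous induction on size, the members of $[P^*]$
are true and the members of $K^*$ are false. Since $P$ is roomy, there is a
sort-preserving bijection from the names and variables onto the names that fixes
every name in $P$ and $G$. It carries this assignment to a model of $P$ that
falsifies $G$.
\end{proof}

\section{Base-extension Semantics}
\label{sec:bes}

The logical formulae $\varphi,\psi$ are the first-order formulae over
$\bot,\land,\lor,\to,\forall x,\exists x$. They contain no propositional
variables, and $\neg\varphi$ abbreviates $\varphi \to \bot$. We write $\NJ$ for
intuitionistic natural deduction.

\begin{definition}[Basis]
A \emph{basis} is a set of closed programs, called its \emph{bases}. We write
$\BasC \ext \Bas$ when $\BasC$ is a base and $\BasC \supseteq \Bas$.
\end{definition}

\begin{definition}[Rules]
A \emph{rule} is a closed clause $(G_1 \cap \cdots \cap G_n) \supset A$ in which
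each $G_i$ has the form $(A_1 \cap \cdots \cap A_k) \supset A_0$. Here
$n,k \geq 0$, and an empty antecedent is omitted. It is a \emph{production rule}
if every $G_i$ is an atom. \emph{Sandqvist's basis} consists of all sets of rules.
\end{definition}

Applying a rule in Sandqvist's sense is \textsc{Backchain} followed by
\textsc{And} and \textsc{Augment}. So, for sets of rules and atomic goals,
$\opder$ is his derivability relation.

\begin{definition}[Support]
\label{def:support}
Fix a basis. Support of sentences is defined by the clauses below, where $A$
ranges over atoms and $t$ over closed terms. The notation
$\varphi \supp_\Bas \psi$ means that every $\BasC \ext \Bas$ supporting $\varphi$
supports $\psi$.
\[
\begin{array}{l@{\quad\text{iff}\quad}l}
\supp_\Bas A & \Bas \opder A\\[2pt]
\supp_\Bas \bot & \supp_\Bas A \text{ for all } A\\[2pt]
\supp_\Bas \varphi \land \psi & \supp_\Bas \varphi \text{ and } \supp_\Bas \psi\\[2pt]
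\supp_\Bas \varphi \to \psi & \varphi \supp_\Bas \psi\\[2pt]
\supp_\Bas \forall x\,\varphi & \supp_\Bas \varphi[t/x] \text{ for all } t\\[2pt]
\supp_\Bas \varphi \lor \psi & \supp_\BasC A \text{ whenever } \BasC \ext \Bas,\
  \varphi \supp_\BasC A \text{ and } \psi \supp_\BasC A\\[2pt]
\supp_\Bas \exists x\,\varphi & \supp_\BasC A \text{ whenever } \BasC \ext \Bas
  \text{ and } \varphi[t/x] \supp_\BasC A \text{ for all } t
\end{array}
\]
A sentence is \emph{valid} if every base supports it.
\end{definition}

These are the propositional clauses of~\cite{Sandqvist2015} and the quantifier
clauses of~\cite{FOL,Predicate}. Support persists under extension, by induction on
the sentence. The next two lemmas are known for particular bases
\cite{Sandqvist2015,Search,Predicate}. We need them for every basis.

\begin{lemma}[Elimination form]
\label{lem:elim}
If $\nsupp_\Bas \varphi$, there are $\BasC \ext \Bas$ and an atom $A$ such that
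$\varphi \supp_\BasC A$ and $\nsupp_\BasC A$.
\end{lemma}

\begin{proof}
By induction on size. If $\varphi$ is an atom, take $\Bas$ and $\varphi$. For
$\bot$, take $\Bas$ and an underivable atom. For $\land$ and $\forall$, apply the
induction hypothesis to an unsupported conjunct or instance. For
$\varphi_1 \to \varphi_2$, pass to an extension that supports $\varphi_1$ but not
$\varphi_2$, and apply the induction hypothesis to $\varphi_2$ there. For $\lor$
and $\exists$, take $\BasC$ and $A$ at which the support clause fails. Any
extension of $\BasC$ that supports $\varphi$ then supports $A$, by that same
clause.
\end{proof}

\begin{lemma}[Natural deduction]
\label{lem:nj}
The sentences supported in a base are closed under derivability in $\NJ$.
\end{lemma}

\begin{proof}
We show by induction on a derivation that, under any closing substitution, a base
supporting its open assumptions supports its conclusion. The introduction rules,
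and the elimination rules for $\land,\to,\forall$, follow directly from the
clauses and persistence. Suppose the conclusion $\chi$ of an elimination of
$\bot$, $\lor$ or $\exists$ is unsupported. Lemma~\ref{lem:elim} gives an
extension $\BasC$ and an atom $A$ with $\chi \supp_\BasC A$ and $\nsupp_\BasC A$.
The minor premisses, if any, give $\psi \supp_\BasC A$ for each disjunct or
instance $\psi$ of the major premiss. The clause for the major premiss then gives
$\supp_\BasC A$, a contradiction.
\end{proof}

\section{Soundness and Completeness}
\label{sec:int}

We begin with the intuitionistic correspondence. As in~\cite{Operational},
sentences are encoded by formulae that can be both assumed and queried.

\begin{definition}[Neutral formulae]
The \emph{neutral} formulae are given by
\[
  N ::= A \mid N \supset A \mid N \cap N \mid \forall v\,N.
\]
Each is both a clause and a goal of $\hH^2$.
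\end{definition}

\begin{definition}[Encoding]
\label{def:enc}
Put
\[
  \enc{A} = A, \quad \enc{\bot} = \forall X\,X, \quad
  \enc{\varphi \land \psi} = \enc{\varphi} \cap \enc{\psi}, \quad
  \enc{\forall x\,\varphi} = \forall x\,\enc{\varphi}.
\]
For the remaining formulae $\chi$ put
$\enc{\chi} = \forall X\,(D_\chi(X) \supset X)$, where
\begin{align*}
  D_{\varphi \to \psi}(X) &= \enc{\varphi} \cap (\enc{\psi} \supset X),\\
  D_{\varphi \lor \psi}(X) &= (\enc{\varphi} \supset X) \cap (\enc{\psi} \supset X),\\
  D_{\exists x\,\varphi}(X) &= \forall x\,(\enc{\varphi} \supset X).
\end{align*}
\end{definition}

Every $\enc{\varphi}$ is neutral, and the encoding commutes with substitution of
terms. On propositional formulae it is that of~\cite{Operational}. The clause for
$\exists$ is the usual second-order definition~\cite{Prawitz1965}, read with an
atomic quantifier as in~\cite{Ferreira2006}.

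\begin{lemma}[Identity and cut]
\label{lem:cut}
Let $N$ be neutral. If $N \in [P]$, then $P \opder N$. If $P \opder N$ and
$P,N \opder G$, then $P \opder G$.
\end{lemma}

\begin{proof}
The first claim is by induction on the size of $N$. The atomic case is
\textsc{Fact}. The conjuncts and instances of $N$ lie in $[P]$, which settles
$\cap$ and $\forall$. If $N = N' \supset A$, the induction hypothesis gives
$P,N' \opder N'$; now use \textsc{Backchain} and \textsc{Augment}.

The second claim is by induction on the size of $N$, with a subinduction on the
derivation of $P,N \opder G$. If the last rule uses no member of $[\{N\}]$, apply
the subinduction hypothesis to its premisses and repeat the rule, using
monotonicity at \textsc{Augment}. For the other cases, note that each member of
$[\{N\}]$ is neutral, is no larger than $N$, and is derivable from $P$ by
inversion. This settles \textsc{Fact}. For \textsc{Backchain} on
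$N' \supset A \in [\{N\}]$, the subinduction gives $P \opder N'$ and inversion
gives $P,N' \opder A$. Since $N'$ is smaller than $N$, the main induction
hypothesis gives $P \opder A$.
\end{proof}

\begin{theorem}[Intuitionistic soundness and completeness]
\label{thm:int}
Suppose that every base is roomy, and that adding a closed neutral formula to a
base gives a base. Then, for every base $\Bas$ and sentence $\varphi$,
\[
  \supp_\Bas \varphi \qquad\text{if and only if}\qquad \Bas \opder \enc{\varphi}.
\]
In particular, this holds for the basis of finite closed $\hH^2$-programs and for
the basis of roomy closed $\hH^2$-programs.
\end{theorem}

\begin{proof}
For a closed neutral $N$ and an atom $A$,
\begin{equation}
\label{eq:imp}
  \Bas \opder N \supset A \quad\text{iff}\quad
  \text{every $\BasC \ext \Bas$ with $\BasC \opder N$ has $\BasC \opder A$.}
\end{equation}
From left to right this is monotonicity, inversion and cut. From right to left,
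take $\BasC = \Bas \cup \{N\}$ and use identity and \textsc{Augment}.

We argue by induction on the size of $\varphi$, for all bases at once. Atoms and
conjunctions are immediate. The cases of $\bot$ and $\forall$ follow from
Lemma~\ref{lem:struct}(4) and (5).

Let $\varphi$ be an implication, a disjunction or an existential sentence. We
claim that
\begin{equation}
\label{eq:cont}
  \supp_\Bas \varphi \quad\text{iff}\quad
  \text{$\BasC \opder A$ whenever $\BasC \ext \Bas$, $A \in \At$ and
  $\BasC \opder D_\varphi(A)$.}
\end{equation}
For a smaller sentence $\psi$, the induction hypothesis and \eqref{eq:imp} show
that $\psi \supp_\BasC A$ is equivalent to $\BasC \opder \enc{\psi} \supset A$.
For a disjunction, \eqref{eq:cont} is therefore the support clause. The same holds
for $\exists x\,\psi$: because $\BasC$ is roomy, it derives $D_\varphi(A)$ exactly
when it derives $\enc{\psi[t/x]} \supset A$ for all closed $t$. For
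$\varphi_1 \to \varphi_2$, the right side of \eqref{eq:cont} says that
$\supp_\BasC A$ whenever $\supp_\BasC \varphi_1$ and $\varphi_2 \supp_\BasC A$.
This follows from $\varphi_1 \supp_\Bas \varphi_2$, and it implies
$\varphi_1 \supp_\Bas \varphi_2$ by Lemma~\ref{lem:elim} and persistence.

By \eqref{eq:imp} and \eqref{eq:cont}, $\Bas$ supports $\varphi$ exactly when
$\Bas \opder D_\varphi(A) \supset A$ for every atom $A$. Since $\Bas$ is roomy,
this is equivalent to $\Bas \opder \enc{\varphi}$.
\end{proof}

The propositional case with finite bases is~\cite[Theorem~4.9]{Operational}.
Sandqvist's basis meets neither hypothesis of the theorem, but in the
propositional setting the correspondence still holds at its roomy bases.

\begin{corollary}[Sets of rules]
\label{cor:sandqvist}
Let $\Bas$ be a roomy set of rules and $\varphi$ a sentence.
\begin{enumerate}
\item $\Bas \opder \enc{\varphi}$ if and only if $\varphi$ is derivable in $\NJ$
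  from the members of $\Bas$, read as formulae.
\item In the propositional setting, over Sandqvist's basis, $\supp_\Bas \varphi$
  if and only if $\Bas \opder \enc{\varphi}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In a basis closed under adding atoms, a base supports each of its rules. Indeed,
if an extension $\BasC$ supports $(A_1 \land \cdots \land A_k) \to A_0$, then
$\BasC,A_1,\ldots,A_k \opder A_0$; so an extension supporting all the premisses of
the rule derives its head. By Lemma~\ref{lem:nj}, $\Bas$ therefore supports all
its $\NJ$-consequences.

(1) Apply this observation and Theorem~\ref{thm:int} to the basis of roomy closed
$\hH^2$-programs. This gives the direction from right to left. For the converse,
$\enc{\varphi}$ and $\varphi$ are equivalent in every Kripke model: by induction,
instantiating the $X$ of $\enc{\chi}$ by the set of later worlds at which $\chi$
holds. Kripke soundness and the completeness of $\NJ$ finish the argument.

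(2) The direction from right to left follows from (1) and the observation. For the
converse, assign to the non-atomic subformulae $\psi$ of $\varphi$ distinct
letters $\psi^\flat$ that do not occur in $\Bas$ or $\varphi$, and put
$A^\flat = A$. Let $\mathcal{N}$ consist of the $\NJ$ rules for these subformulae,
with $\psi^\flat$ written for $\psi$, and with every atom allowed as the
conclusion of an elimination of $\lor$ or $\bot$. In his completeness proof,
Sandqvist~\cite{Sandqvist2015} shows that a base containing $\mathcal{N}$ supports
a subformula $\psi$ exactly when it derives $\psi^\flat$. So $\supp_\Bas \varphi$
gives $\Bas \cup \mathcal{N} \opder \varphi^\flat$. Replacing each $\psi^\flat$ by
$\psi$ leaves $\Bas$ unchanged and yields an $\NJ$-derivation of $\varphi$ from
$\Bas$. Now apply (1).
\end{proof}

Taking $\Bas = \emptyset$ shows that the valid sentences of the two bases named in
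Theorem~\ref{thm:int} are those of intuitionistic first-order logic.

\section{Classical Logic}
\label{sec:cl}

Throughout this section all bases are $\Horn^2$-programs, and we assume one of the
following:
\begin{enumerate}
\item[(a)] the setting is propositional, and the basis consists of all finite
  closed $\Horn^2$-programs;
\item[(b)] adding any set of production rules to a base gives a base.
\end{enumerate}
Case (a) is the setting of the question in~\cite{Operational}. Case (b) covers the
basis of all closed $\Horn^2$-programs and the basis of all sets of production
rules, propositional or first-order.

Running $\enc{\varphi}$ adds non-Horn clauses to the program, whereas the question
asks for a search over Horn programs. We therefore give a second encoding, a
negation normal form in which a negated atom becomes a control instruction.

\begin{definition}[Control encoding]
\label{def:control}
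The goals $\varphi^+$ and $\varphi^-$ are defined by
\begin{align*}
  A^+ &= A & A^- &= A \supset \forall X\,X\\
  \bot^+ &= \forall X\,X & \bot^- &= \forall X\,(X \supset X)\\
  (\varphi \land \psi)^+ &= \varphi^+ \cap \psi^+ &
  (\varphi \land \psi)^- &= \varphi^- \cup \psi^-\\
  (\varphi \lor \psi)^+ &= \varphi^+ \cup \psi^+ &
  (\varphi \lor \psi)^- &= \varphi^- \cap \psi^-\\
  (\varphi \to \psi)^+ &= \varphi^- \cup \psi^+ &
  (\varphi \to \psi)^- &= \varphi^+ \cap \psi^-\\
  (\forall x\,\varphi)^+ &= \forall x\,\varphi^+ &
  (\forall x\,\varphi)^- &= \exists x\,\varphi^-\\
  (\exists x\,\varphi)^+ &= \exists x\,\varphi^+ &
  (\exists x\,\varphi)^- &= \forall x\,\varphi^-.
\end{align*}
\end{definition}

The goal $A^-$ records $A$ as a fact and then reaches a fresh atomic goal, from
which the search may restart.

To compare these searches with support, we describe support by valuations. The
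first step needs some care, because clause bodies may contain $\forall X$ and
extensions need not be roomy.

\begin{lemma}[Least model]
\label{lem:least}
For a closed $\Horn^2$-program $\Bas$, the set $M_\Bas$ of atoms derivable from
$\Bas$ is a model of $\Bas$.
\end{lemma}

\begin{proof}
This is clear if $M_\Bas = \At$. Otherwise fix an atom $A_0 \notin M_\Bas$. For
every $\Horn^2$-goal $G$, possibly open,
\begin{equation}
\label{eq:generic}
  \Bas \opder G[A_0/X] \quad\text{implies}\quad \Bas \opder G.
\end{equation}
This is proved by induction on size. If $G = X$, the hypothesis is false. Other
atomic goals are unchanged by the substitution. For a compound goal, apply the
induction hypothesis to the premisses of the last rule, choosing any eigenvariable
to be different from $X$. The program in those premisses is still $\Bas$, since
$G$ contains no implication.

Next, every closed $\Horn^2$-goal true in $M_\Bas$ is derivable from $\Bas$, again
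by induction on size. The only case needing comment is $\forall X\,G$. Here
$G[A_0/X]$ is true, hence derivable, and we apply \eqref{eq:generic} and
\textsc{Generic}.

Finally, every closed $D \in [\Bas]$ is true in $M_\Bas$, by induction on size.
For $D = G \supset A$, use the previous paragraph and \textsc{Backchain}.
\end{proof}

The next argument adapts Makinson's use of maximal extensions~\cite{Makinson2014}.

\begin{proposition}[Valuations]
\label{prop:val}
Assume \textup{(a)} or \textup{(b)}. A base $\Bas$ supports a sentence $\varphi$
if and only if every proper model of $\Bas$ satisfies $\varphi$.
\end{proposition}

\begin{proof}
Given $\varphi$ and a proper model $M$ of $\Bas$, define an extension $\Bas_M$ as
follows. In case (a), for each letter $A$ of $\varphi$, add $A$ if $A \in M$ and
add $\forall X\,(A \supset X)$ otherwise. In case (b), add all atoms in $M$ and
all rules $A \supset A'$ with $A \notin M$. In both cases $M$ is a model of
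$\Bas_M$, and every proper model of $\Bas_M$ agrees with $M$ on all closed
instances of subformulae of $\varphi$.

We now argue by induction on size, for all bases at once. For atoms, use
Lemmas~\ref{lem:restart} and~\ref{lem:least}. It follows that $\Bas$ supports
$\bot$ exactly when it has no proper model. The cases of $\land$ and $\forall$ are
immediate.

Suppose $\Bas$ supports $\varphi_1 \to \varphi_2$, and a proper model $M$ of
$\Bas$ satisfies $\varphi_1$. Then $\Bas_M$ supports $\varphi_1$, hence
$\varphi_2$, and so $M$ satisfies $\varphi_2$. The converse holds because a model
of an extension of $\Bas$ is a model of $\Bas$.

Let $\varphi$ be a disjunction or an existential sentence, and let $\psi$ range
over its disjuncts or closed instances. Suppose a proper model $M$ of $\Bas$
falsifies every $\psi$, and choose an atom $A \notin M$. An extension of $\Bas_M$
that supports some $\psi$ has no proper model, so it supports $A$. But $\Bas_M$
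does not support $A$. Hence $\nsupp_\Bas \varphi$.

Conversely, suppose every proper model of $\Bas$ satisfies $\varphi$. Let
$\BasC \ext \Bas$ and $A$ be such that $\psi \supp_\BasC A$ for all $\psi$. A
proper model $M$ of $\BasC$ satisfies some $\psi$. So $\BasC_M$ supports that
$\psi$, hence $A$, and therefore $A \in M$. By the atomic case, $\supp_\BasC A$.
\end{proof}

\begin{theorem}[Classical soundness and completeness]
\label{thm:cl}
Assume \textup{(a)} or \textup{(b)}. For every roomy base $\Bas$ and sentence
$\varphi$,
\[
  \supp_\Bas \varphi \qquad\text{iff}\qquad \Bas \rder \enc{\varphi}
  \qquad\text{iff}\qquad \Bas \rder \varphi^+.
\]
Every program in a search for $\varphi^+$ from $\Bas$ consists of $\Bas$ and
finitely many atomic formulae, and so is a Horn program.
\end{theorem}

\begin{proof}
Let $M$ be a proper valuation. Then $\forall X\,X$ is false in $M$, and
$\forall X\,(D_\chi(X) \supset X)$ is true exactly when $D_\chi(A)$ is false for
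the atoms $A \notin M$. By induction, $\enc{\varphi}$ and $\varphi^+$ have the
truth value of $\varphi$ in $M$, and $\varphi^-$ has the opposite value. The
improper valuation satisfies every closed goal. So each of $\enc{\varphi}$ and
$\varphi^+$ holds in all models of $\Bas$ exactly when $\varphi$ holds in all
proper ones. Lemma~\ref{lem:restart} and Proposition~\ref{prop:val} give the
equivalences.

For the last claim, every implication in $\varphi^+$ has an atomic antecedent, and
the bodies of Horn clauses contain no implication. So \textsc{Augment} only ever
adds atomic formulae.
\end{proof}

In case (a) every base is roomy, so this answers the question
of~\cite{Operational} at every base.

\begin{example}[Peirce's formula]
For $\varphi = ((p \to q) \to p) \to p$ we have
$\varphi^+ = ((p^- \cup q) \cap p^-) \cup p$. Choosing left disjuncts leaves two
branches with goal $p^-$. Each continues as follows, with histories omitted:
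\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{program} & \text{goal} & \text{rule}\\
\hline
\emptyset & p \supset \forall X\,X & \text{\textsc{Augment}, \textsc{Generic}}\\
\{p\} & X & \text{\textsc{Restart}}\\
\{p\} & \varphi^+ & \text{\textsc{Or}, right disjunct}\\
\{p\} & p & \text{\textsc{Fact}}
\end{array}
\]
The fact recorded on the first attempt makes the second attempt succeed.
\end{example}

\begin{example}[The drinker's formula]
Let $\varphi = \exists x\,(F(x) \to \forall y\,F(y))$. With any witness, the right
disjunct of $\varphi^+$ leads to a goal $F(w)$ with $w$ fresh. Restart at
$\varphi^+$, take $w$ as the witness, and choose the left disjunct. This records
$F(w)$. A second restart, at the goal $F(w)$, succeeds by \textsc{Fact}.
\end{example}

\begin{remark}[Finite first-order Horn bases]
Case (a) cannot be extended to the first-order setting. Over finite first-order
$\Horn^2$-bases, the classically invalid sentence
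\[
  \forall x\,(F(x) \lor F'(x)) \to (\forall x\,F(x) \lor \forall x\,F'(x))
\]
is valid. Suppose $\Bas$ supports the antecedent, and take a constant $c$ and a
letter $a$ not in $\Bas$. Then
$\Bas \cup \{F(c) \supset a,\ F'(c) \supset a\}$ derives $a$. So $M_\Bas$ contains
$F(c)$, $F'(c)$ or $a$, since otherwise it would be a model of that program
falsifying $a$. By substitution for $c$ or $a$, the base derives every $F(t)$ or
every $F'(t)$.
\end{remark}

\begin{remark}[Bases that are not roomy]
\label{rem:omega}
Restrict $\rder$ to closed instances, and replace \textsc{Generic} by the
$\omega$-rule, which has one premiss for each closed instance. The proof of
Lemma~\ref{lem:restart} then produces a valuation directly, without using
roominess. With this infinitary rule, Theorem~\ref{thm:cl} holds at every base.
\end{remark}

\section{Limits of the Correspondence}
\label{sec:limits}

We now show that the intuitionistic correspondence admits no such repair. Call a
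basis \emph{full} if it consists of all subsets of some decidable set of closed
clauses that includes every rule. Sandqvist's basis is full, and so is the basis
of all closed $\hH^2$-programs.

The idea of the first theorem is to let the letters name the compact open downward
closed subsets of an ordered space, in the manner of Esakia
duality~\cite{Esakia1974}. The space itself is not compact, so $\bot$ can detect
open sets that no letter names. Implication then supplies quantifiers over sets of
numbers.

\begin{theorem}[Support at a decidable base]
\label{thm:z2}
In the propositional setting, let $S$ be a cofinite set of letters. There is a
decidable set $\Bas$ of rules over $S$ such that, for every full basis,
$\{\varphi : {\supp_\Bas \varphi}\}$ is many-one equivalent to the set of true
sentences of second-order arithmetic. The lower bound uses only formulae built
with $\to$ and $\bot$.
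\end{theorem}

\begin{proof}
For the upper bound, code bases as sets of numbers. By compactness,
$\BasC \opder A$ is arithmetical in $\BasC$. For decidable $\Bas$, unfolding
Definition~\ref{def:support} therefore turns $\supp_\Bas \varphi$ effectively into
a sentence of second-order arithmetic. The lower bound takes five steps.

\smallskip
\emph{Step 1: a normal form.} Let $\Can$ be Cantor space, the space of subsets of
$\mathbb{N}$. A \emph{basic condition} on
$\bar\alpha = (\alpha_1,\ldots,\alpha_n) \in \Can^n$ has one of the forms
\[
  \min\alpha_a + \min\alpha_b = \min\alpha_c, \qquad
  \min\alpha_a \cdot \min\alpha_b = \min\alpha_c, \qquad
  \min\alpha_a \in \alpha_b.
\]
It is false if it takes the minimum of an empty set. Each basic condition defines
an open subset of $\Can^n$, which is the union of an effectively enumerable family
of clopen sets. A \emph{normal sentence} is a sentence
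\[
  \sigma \;=\; Q_1\alpha_1 \cdots Q_n\alpha_n\;\beta,
\]
where $\beta$ is a Boolean combination of basic conditions. Let $W_1,\ldots,W_m$
be the open sets that these conditions define.

Every sentence of second-order arithmetic can be effectively rewritten as a normal
sentence with the same truth value. First write it using only $\in$ and the graphs
of addition and multiplication. Then let number variables range over non-empty
sets, each representing its minimum; non-emptiness of $\alpha$ is the condition
$\min\alpha \in \alpha$. Finally pass to prenex form.

\smallskip
\emph{Step 2: a Kripke model.} For each normal sentence $\sigma$, let $T_\sigma$
be the tree of sequences, under the prefix order, with levels
\begin{gather*}
  L_k = \Can^k \quad (0 \leq k \leq n), \qquad
  L_{n+1} = \Can^n \times \{1,\ldots,m\},\\
  L_{n+2} = \{(\bar\alpha,i,*) : 1 \leq i \leq m,\ \bar\alpha \in W_i\}.
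\end{gather*}
Let $T$ be the disjoint union of all these trees. Give each level its natural
topology, and $T$ the sum topology. Then $T$ is Hausdorff, its compact open sets
form a basis for the topology, and the map from a node to its parent is continuous
and open. Consequently each set $\up s = \{t : s \leq t\}$ is closed, and the
compact open sets are closed under finite union, difference, and downward closure
$\dn$.

A compact open set meets finitely many levels. It is described by finitely many
clopen subsets of powers of $\Can$, those for top levels being contained in the
corresponding $W_i$. By compactness, this containment is recursively enumerable,
so the descriptions can be effectively listed. On descriptions, the three
operations above are computable and inclusion is decidable.

Fix a computable assignment $A \mapsto d(A)$ of descriptions to the letters in $S$
whose values are exactly the compact open downward closed subsets of $T$. Let
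$z_1,\ldots,z_j$ be the letters outside $S$, and put $d(z_i) = \emptyset$. Make
$T$ a Kripke model by setting
\[
  s \models A \quad\text{iff}\quad s \notin d(A).
\]
The sets $d(A)$ cover $T$. Moreover,
\begin{equation}
\label{eq:sep}
  \text{if $s \nleq t$, then some $A \in S$ has $s \models A$ and
  $t \not\models A$.}
\end{equation}
To see this, take a compact open neighbourhood $U$ of $t$ disjoint from $\up s$,
and choose $A$ with $d(A) = \dn U$.

\smallskip
\emph{Step 3: the base.} Let $\Bas$ consist of the following rules over $S$, where
$k \geq 0$ and $U = d(A_1) \cup \cdots \cup d(A_k)$:
\begin{align}
  &(A_1 \cap \cdots \cap A_k) \supset A
    &&\text{if } d(A) \subseteq U, \label{eq:r1}\\
  &((A_1 \cap \cdots \cap A_k) \supset A) \supset A'
    &&\text{if } d(A') = \dn(d(A) \setminus U). \label{eq:r2}
\end{align}
This set is decidable. Every one of its rules holds throughout $T$. For
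\eqref{eq:r2}, the reason is that $\dn(d(A) \setminus U)$ is precisely the set of
nodes at which the antecedent fails.

\smallskip
\emph{Step 4: support is forcing.} In this step $\BasC$ ranges over the extensions
of $\Bas$ that derive $z_1,\ldots,z_j$. Let $T(\BasC)$ be the upward closed set of
nodes that force every letter derivable from $\BasC$. We first prove:
\begin{enumerate}
\item[(i)] $\BasC \opder A$ if and only if every node of $T(\BasC)$ forces $A$;
\item[(ii)] for each $s \in T(\BasC)$ there is $\BasC_s \ext \BasC$ with
  $T(\BasC_s) = \up s$.
\end{enumerate}

In (i), only the direction from right to left with $A \in S$ needs proof. The
compact set $d(A)$ is disjoint from $T(\BasC)$, so it is covered by the open sets
$d(A')$ with $A' \in S$ derivable from $\BasC$. A finite subcover gives a rule
\eqref{eq:r1} that derives $A$.

For (ii), put $\BasC_s = \BasC \cup \{A \in S : s \models A\}$. This is a base,
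since the basis is full. By \eqref{eq:sep}, $T(\BasC_s) \subseteq \up s$. It
remains to show that $s \in T(\BasC_s)$. Suppose $\BasC_s \opder A$, where we may
assume $A \in S$. By Lemma~\ref{lem:struct} and \textsc{Augment},
$\BasC \opder (A_1 \cap \cdots \cap A_k) \supset A$ for some letters $A_i \in S$
forced at $s$. Choose $A'$ as in \eqref{eq:r2}. Then $\BasC \opder A'$, so
$s \notin \dn(d(A) \setminus U)$. Since $s \notin U$, we get $s \notin d(A)$, as
required.

We can now show, for every formula $\psi$ built from letters with $\to$ and
$\bot$, that
\begin{equation}
\label{eq:force}
  \supp_\BasC \psi \quad\text{iff}\quad
  \text{every node of $T(\BasC)$ forces $\psi$.}
\end{equation}
For letters this is (i). For $\bot$, (i) shows that $\BasC$ derives every letter
exactly when $T(\BasC)$ is empty, because the sets $d(A)$ cover $T$. Let
$\psi = \psi_1 \to \psi_2$. The direction from right to left follows from the
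induction hypothesis, since $T(\BasC') \subseteq T(\BasC)$ when
$\BasC' \ext \BasC$. Conversely, suppose $\supp_\BasC \psi$, and let
$s \in T(\BasC)$ force $\psi_1$. By (ii) and the induction hypothesis, $\BasC_s$
supports $\psi_1$. So it supports $\psi_2$, and $s$ forces $\psi_2$. As $T(\BasC)$
is upward closed, all its nodes force $\psi$.

By Kripke soundness, $T(\Bas \cup \{z_1,\ldots,z_j\}) = T$. Together with
\eqref{eq:force}, this gives
\begin{equation}
\label{eq:global}
  \supp_\Bas z_1 \to (\cdots \to (z_j \to \psi)) \quad\text{iff}\quad
  \text{every node of $T$ forces $\psi$.}
\end{equation}

\smallskip
\emph{Step 5: the reduction.} Fix a normal sentence $\sigma$ and work in
$T_\sigma$. We can effectively find letters $\ell_k$, for $0 \leq k \leq n+1$, and
$c_i$, for $1 \leq i \leq m$, such that
\[
  d(\ell_k) = L_0 \cup \cdots \cup L_k, \qquad
  d(c_i) = d(\ell_n) \cup (\Can^n \times \{i\}).
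\]
A node $s \in L_k$ with $k \leq n$ does not force $\ell_k$, while every node
strictly above it does. Hence
\begin{align}
  s &\models \psi \to \ell_k
    &&\text{iff $s$ does not force $\psi$}, \label{eq:not}\\
  s &\models \psi \to (\psi' \to \ell_k)
    &&\text{iff $s$ does not force both $\psi$ and $\psi'$}, \label{eq:nand}\\
  s &\models \ell_k \to (\psi \to \ell_{k+1})
    &&\text{iff no child of $s$ forces $\psi$}. \label{eq:none}
\end{align}
The only node above $\bar\alpha \in L_n$ that forces $\ell_n$ but not $c_i$ is
$(\bar\alpha,i)$. That node forces $\neg\ell_{n+1}$ exactly when it has no child.
Therefore
\[
  \bar\alpha \models \ell_n \to (\neg\ell_{n+1} \to c_i)
  \quad\text{iff}\quad \bar\alpha \in W_i.
\]
Combining these formulae by \eqref{eq:not} and \eqref{eq:nand}, we obtain a
formula $\psi_n$ that is forced at $\bar\alpha \in L_n$ exactly when $\beta$ holds
of $\bar\alpha$.

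For $k < n$, the children of $(\alpha_1,\ldots,\alpha_k)$ are its extensions by an
arbitrary set $\alpha_{k+1}$. So \eqref{eq:none} and \eqref{eq:not} express both
quantifiers over $\alpha_{k+1}$. Working downwards, we obtain formulae $\psi_k$
forced at $(\alpha_1,\ldots,\alpha_k)$ exactly when
$Q_{k+1}\alpha_{k+1} \cdots Q_n\alpha_n\,\beta$ holds. In particular, the root of
$T_\sigma$ forces $\psi_0$ exactly when $\sigma$ is true.

Every other node of $T$ forces $\ell_0$. So
$\psi = (\psi_0 \to \ell_0) \to \ell_0$ holds throughout $T$ exactly when $\sigma$
is true. The formula $\psi$ is computable from $\sigma$, and \eqref{eq:global}
completes the reduction.
\end{proof}

An inductive definition by arithmetical rules, $\omega$-rules included, defines a
$\Pi^1_1$ set. So no calculus like that of Remark~\ref{rem:omega} captures support
at this base, under any computable encoding. With Corollary~\ref{cor:sandqvist},
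the theorem also gives an exact condition on the vocabulary.

\begin{corollary}
Take Sandqvist's basis in the propositional setting, and let $S$ be a set of
letters. Then \eqref{eq:O} holds for all formulae and all bases over $S$ if and
only if infinitely many letters lie outside $S$.
\end{corollary}

In first-order logic it is not enough for the given base to be roomy; its
extensions matter too. The reason is that a full basis contains maximal bases.

\begin{lemma}[Prime extensions]
\label{lem:prime}
In a full basis, suppose $\nsupp_\Bas \varphi$. Then some $\BasC \ext \Bas$
supports neither $\varphi$ nor $\bot$, and supports a disjunct of every
disjunction it supports.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:elim} gives $\BasC_0 \ext \Bas$ and an atom $A$ with
$\varphi \supp_{\BasC_0} A$ and $\BasC_0 \nopder A$. By compactness and Zorn's
lemma, some $\BasC \ext \BasC_0$ is maximal among the bases that do not derive
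$A$. It supports neither $\varphi$ nor $\bot$. If $\nsupp_\BasC \psi$, then every
extension supporting $\psi$ is strictly larger, so $\psi \supp_\BasC A$. Thus, if
$\BasC$ supported a disjunction but neither disjunct, it would derive $A$.
\end{proof}

\begin{theorem}[First-order validity]
\label{thm:fo}
In the first-order setting, over any full basis, the set of sentences supported in
the empty base is not recursively enumerable.
\end{theorem}

\begin{proof}
Consider sentences $\sigma$ without constants or function symbols that include
conjuncts stating that a binary predicate $E$ is an equivalence relation and a
congruence for the predicates of $\sigma$. By Trakhtenbrot's
theorem~\cite{Trakhtenbrot1950}, with $E$ in place of equality, the set of such
sentences having no finite model is not recursively enumerable.

Let $\delta$ be the conjunction of the sentences
$\forall \bar x\,(R(\bar x) \lor \neg R(\bar x))$, for the predicates $R$ of
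$\sigma$. Take a unary predicate $F$ and letters $q,r$ not in $\sigma$, and put
\begin{align*}
  \rho(y) &= \bigl(\forall x\,(\neg E(x,y) \to F(x))\bigr) \to q,\\
  \sigma^* &= \bigl(\delta \land \sigma \land ((\forall x\,F(x)) \to q)\bigr)
     \to \exists y\,\rho(y).
\end{align*}
We show that $\supp_\emptyset \sigma^*$ exactly when $\sigma$ has no finite model.

Let $M$ be an interpretation of the predicates of $\sigma$ on the set of closed
terms. Say that a base \emph{decides} $M$ if it supports each atom true in $M$ and
the negation of each atom false in $M$. Such a base does the same for all
sentences in these predicates, by induction, using Lemma~\ref{lem:nj} and the
clause for $\forall$.

Suppose $\sigma$ has no finite model, but some base supports the antecedent of
$\sigma^*$ and not $\exists y\,\rho(y)$. Extend it to a base $\BasC$ as in
Lemma~\ref{lem:prime}. Because $\BasC$ supports $\delta$, it decides some $M$.
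Because it supports $\sigma$ and not $\bot$, this $M$ satisfies $\sigma$. So $E$
has infinitely many classes, since the quotient of $M$ by $E$ also satisfies
$\sigma$.

Adding all the atoms $F(t)$ to $\BasC$ gives a base that supports
$\forall x\,F(x)$, and hence derives $q$. By compactness,
$\BasC,F(t_1),\ldots,F(t_k) \opder q$ for some $t_1,\ldots,t_k$. Choose a closed
term $u$ outside the classes of these terms. Then $\BasC$ supports each
$\neg E(t_i,u)$. Any extension supporting the antecedent of $\rho(u)$ therefore
derives each $F(t_i)$, and so derives $q$ by cut. Thus $\BasC$ supports $\rho(u)$,
and hence $\exists y\,\rho(y)$, a contradiction.

Conversely, suppose $\sigma$ has a finite model. We may assume that its domain is
$\{1,\ldots,k\}$ and that $E$ is identity. Choose a surjection $\pi$ from the
closed terms onto this domain, and terms $t_i$ with $\pi(t_i) = i$. Pulling the
predicates back along $\pi$ gives an interpretation $M$ satisfying $\sigma$. Let
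$\BasC$ consist of the following rules:
\begin{itemize}
\item each atom true in $M$, and $A \supset A'$ for each atom $A$ false in $M$ and
  each $A' \in \At$;
\item $F(t_i) \supset F(t)$ whenever $\pi(t) = i$;
\item $(F(t_1) \cap \cdots \cap F(t_k)) \supset q$;
\item $\bigl((\bigcap_{h \neq i} F(t_h)) \supset q\bigr) \supset r$ for each $i$.
\end{itemize}
This base decides $M$ and supports the antecedent of $\sigma^*$.

Suppose $\BasC' \ext \BasC$ supports $\rho(u)$, and let $i = \pi(u)$. Add to
$\BasC'$ the atoms $F(t_h)$ with $h \neq i$. The result derives $F(t)$ when
$\pi(t) \neq i$, and $E(t,u)$ when $\pi(t) = i$. So it supports the antecedent of
$\rho(u)$, and derives $q$. Hence $\BasC'$ derives $r$. This shows that
$\rho(u) \supp_\BasC r$ for every closed $u$.

It remains to see that $\BasC \nopder r$. Take a Kripke model with a root and $k$
leaves. The root forces just the atoms true in $M$. The $i$th leaf also forces $r$
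and the atoms $F(t)$ with $\pi(t) \neq i$. All rules of $\BasC$ hold in this
model, and $r$ fails at the root. So $\BasC \nopder r$ by Kripke soundness.
Therefore $\nsupp_\BasC \exists y\,\rho(y)$, and $\nsupp_\emptyset \sigma^*$.
\end{proof}

\begin{remark}[Constant domains]
\label{rem:cd}
In~\cite{FOL}, intuitionistic first-order logic is stated to be complete for the
basis of all sets of closed rules. Theorem~\ref{thm:fo} is incompatible with that
statement. There is also a short counterexample: by Lemma~\ref{lem:prime}, the
intuitionistically unprovable sentence
\[
  \forall x\,(p \lor F(x)) \to (p \lor \forall x\,F(x))
\]
is valid over any full basis. The completeness theorem of~\cite{Predicate} is not
affected, because its bases mention only finitely many constants.
\end{remark}

\section{Extensions}
\label{sec:ext}

One encoding now serves both logics, and passing from hereditary Harrop bases to
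Horn bases corresponds to adding \textsc{Restart}. In first-order logic the class
of extensions must change as well. Finite bases work for intuitionistic logic and
fail for classical logic, while unrestricted bases do the reverse.

The substructural and modal cases proposed in~\cite{Operational} are not treated
here. Section~\ref{sec:limits} also leaves two questions. Theorem~\ref{thm:fo}
gives only a lower bound, and we have not determined the exact complexity of
first-order validity over a full basis. The proof of Theorem~\ref{thm:z2} depends
on $\bot$, and we have not settled whether disjunction can take its place.

\end{document}
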